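# POLYAK'S STEP ALONE GIVES THE EXACT FIRST-ORDER MINIMAX RATE FOR THE SPLIT CONVEX FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polyak's gradient method sees a split convex feasibility problem only through the vector $2f\nabla f/\|\nabla f\|^2$, where $f$ is the proximity function. This vector reveals neither the norm of the operator, nor the value of $f$, nor the length of $\nabla f$. For consistent problems in real Hilbert spaces, we construct an algorithm which uses one such vector per iteration and nothing else, and which converges strongly to the minimum-norm solution. For every $N$, its bound on $f$ after $N$ iterations equals the best dimension-free guarantee of any deterministic method that makes $N$ evaluations of $f$ and $\nabla f$, even one that knows the Lipschitz constant of $\nabla f$. Applied without change to nonsmooth convex constraints with subgradients bounded on bounded sets, the algorithm has the optimal order $N^{-1/2}$.

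**Keywords.** Split feasibility problem; Polyak's step size; Minimum-norm solution; Strong convergence; Minimax optimality.

**2020 Mathematics Subject Classification.** 47J25, 90C25, 90C60.

## 1. INTRODUCTION

In 1994, Censor and Elfving [4] posed the *Split Convex Feasibility Problem* (SCFP). Its data are nonempty, closed and convex subsets $C$ and $Q$ of real Hilbert spaces $H_1$ and $H_2$, and a bounded linear operator $A:H_1\to H_2$. The task is to

$$\text{find a point of }\ \Omega:=\{x\in C\mid Ax\in Q\}.\tag{1.1}$$

We assume that $\Omega\ne\emptyset$, denote its minimum-norm element by $x^\dagger$, and put $R:=\|x^\dagger\|$.

The step sizes of Byrne's CQ algorithm [3] and of its regularized version due to Xu [21] depend on $\|A\|$. So do those of Qu and Liu [19], who worked with the proximity function

$$f(x):=\tfrac12\|x-P_Cx\|^2+\tfrac12\|Ax-P_QAx\|^2.\tag{1.2}$$

Here $P_C$ and $P_Q$ are the metric projections. Throughout, $L>0$ denotes a Lipschitz constant of $\nabla f$; one can always take $L=1+\|A\|^2$.

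López et al. [14] removed $\|A\|$ from the CQ algorithm by means of Polyak's step size [18]. Gibali, Ha, Thuong, Trang and Vinh [9] did the same for (1.2). Their iteration can be written as

$$x^{k+1}=(1-\beta_k)x^k-\frac{\rho_k}{2}\,p(x^k),\qquad p(x):=\frac{2f(x)}{\|\nabla f(x)\|^2}\nabla f(x),\tag{1.3}$$

and they proved strong convergence to $x^\dagger$ for suitable $\{\beta_k\}$ and $\{\rho_k\}$.

Iteration (1.3) dispenses with more than $\|A\|$. Since no projection follows the step, the data enter only through the *Polyak vector* $p(x)$. This vector is the displacement between $x$ and a half-space containing $\Omega$, and it does not determine $f(x)$ or $\|\nabla f(x)\|$. We are led to the following question:

*How much accuracy must a method give up if it sees only Polyak vectors and is required to converge to the minimum-norm solution?*

We show that, in the worst case, it gives up none. After $N$ evaluations of $p$, our algorithm returns a point $u^N$ with

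$$\sqrt{2f(u^N)}\le\frac{\sqrt L\,R}{1+\tau_{N-1}},\qquad \sqrt2\,N<\tau_{N-1}=\sqrt2\,N+O(\log N),\tag{1.4}$$

where $\{\tau_k\}$ is an explicit sequence, and $u^N\to x^\dagger$ strongly. Conversely, in dimension $N+1$, no deterministic method making $N$ evaluations of $(f,\nabla f)$ can guarantee less than the right-hand side of (1.4), even if it is given $L$, $R$ and $N$.

The closest earlier results are of three kinds. First, the optimal *order* is attainable without $L$, for smooth and nonsmooth problems alike, by the level methods of Lan [13] and the accelerated Polyak minorant method of Deng, Lan and Lin [5]. For (1.2), the bound of [5, Theorem 2.1] has $N/2$ in place of $1+\tau_{N-1}$.

Second, when $L$ is known, the optimized gradient method of Kim and Fessler [12] is exactly optimal over all smooth convex functions, as Drori [6] proved. Its denominator is asymptotic to $N/\sqrt2$. The adaptive version of Luner and Grimmer [15] estimates $L$ from values and gradients, at the cost of null steps and an extra error term.

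Third, exact adaptation results exist for affine problems. Goujaud, Taylor and Dieuleveut [10] treat quadratics by Polyak steps with momentum. Han et al. [11] determine when the exact guarantee for two affine subspaces can be reached without knowing their angles. We know of no published result in which Polyak vectors alone give an exact minimax bound for general convex sets.

Section 2 collects the tools. Section 3 presents the algorithm and proves its convergence and rates. Section 4 shows that (1.4) cannot be improved, and Section 5 evaluates the constants.

## 2. PRELIMINARIES

We write $[s]_+:=\max\{s,0\}$. A *residual* for (1.1) is a continuous convex function $h:H_1\to[0,\infty)$ which is bounded on bounded sets and whose zero set is $\Omega$. Its subdifferential is nonempty everywhere and bounded on bounded sets; see [1, Chapter 16]. The Polyak vector of $h$ is

$$p(x):=\frac{h(x)}{\|\xi\|^2}\,\xi\quad(x\notin\Omega),\qquad p(x):=0\quad(x\in\Omega),$$

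where $\xi\in\partial h(x)$ is any subgradient. Multiplying $h$ by a positive number does not change $p$.

The main example is $h(x)=\sqrt{2f(x)}=\operatorname{dist}((x,Ax),C\times Q)$, which gives the vector in (1.3). Another arises for level sets $C=\{\varphi\le0\}$ and $Q=\{\psi\le0\}$, as in Yang [22]. If $\varphi$ and $\psi$ are convex and bounded on bounded sets, one can take $h(x)=\max\{0,\varphi(x),\psi(Ax)\}$.

**Lemma 2.1.** *For all $x\in H_1$ and $y\in\Omega$, we have $\langle p(x),x-y\rangle\ge\|p(x)\|^2$.*

*Proof.* If $x\notin\Omega$, then $\langle\xi,x-y\rangle\ge h(x)>0$ by the subgradient inequality. In particular $\xi\ne0$, and it remains to multiply by $h(x)/\|\xi\|^2$. □

**Lemma 2.2.** *Let $h$ be a residual such that $F:=h^2/2$ has a $1$-Lipschitz gradient. Then $\omega(x):=\big(h(x)^2-\|\nabla F(x)\|^2\big)^{1/2}$ is real. For all $x,x',\eta\in H_1$, with $y:=x-\nabla F(x)$,*

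$$h(\eta)^2\le\omega(x)^2+\|\eta-y\|^2,\tag{2.1}$$

$$h(x')^2+\langle\nabla F(x'),y-x'\rangle\le\omega(x)\,\omega(x').\tag{2.2}$$

*Proof.* Completing the square in $F(\eta)\le F(x)+\langle\nabla F(x),\eta-x\rangle+\frac12\|\eta-x\|^2$ gives (2.1). The choice $\eta=y$ shows that $\omega(x)$ is real.

If $h(x')=0$, both sides of (2.2) vanish. Otherwise put $g:=\nabla F(x')$, so that $g/h(x')\in\partial h(x')$. For $s\ge0$, the subgradient inequality and (2.1), both at $\eta=y+sg$, yield

$$h(x')^2+\langle g,y-x'\rangle\le h(x')\sqrt{\omega(x)^2+s^2\|g\|^2}-s\|g\|^2 .$$

If $\omega(x')>0$, take $s=\omega(x)/\omega(x')$. The square root is then $s\,h(x')$, and the right-hand side is $\omega(x)\omega(x')$. If $\omega(x')=0$, then $\|g\|=h(x')$ and the right-hand side tends to $0$ as $s\to\infty$. □

**Lemma 2.3.** (Xu [20]) *Let $e_k\ge0$ satisfy $e_{k+1}\le(1-\theta_k)e_k+\theta_k\delta_k$, where $\theta_k\in(0,1)$, $\sum_k\theta_k=\infty$ and $\delta_k\to0$. Then $e_k\to0$.*

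Finally, we call a pair $(v,\nu)\in H_1\times\mathbb R$ *valid* if $\langle v,y\rangle\ge\nu$ for all $y\in\Omega$. Valid pairs form a convex cone. With $D(v,\nu):=2\nu-\|v\|^2$, every valid pair satisfies

$$\|v-x^\dagger\|^2+D(v,\nu)\le R^2.\tag{2.3}$$

## 3. THE ALGORITHM AND ITS ANALYSIS

The following condition is in force throughout this section.

**Condition 3.1.** The set $\Omega$ is nonempty, and $p$ is the Polyak vector of a residual $h$ for (1.1).

The parameters of the algorithm do not depend on the problem. Put $b_0:=0$ and

$$\mu_k:=2(b_k+1),\qquad\kappa_k:=\frac{b_k}{2b_k+1},\qquad\tau_k:=\mu_k\sqrt{1-\kappa_k},\tag{3.1}$$

and let $b_{k+1}$ be the positive root of

$$b_{k+1}(2b_{k+1}+1)=\tau_k^2.\tag{3.2}$$

**Algorithm 3.1.** (Accelerated method of Polyak vectors)

**Initialization:** Set $x^0=0$ and $k=0$.

**Iterative Step:** Evaluate $p(x^k)$ and put

$$d_k=\|p(x^k)\|,\qquad n^k=\frac{p(x^k)}{d_k},\qquad c_k=\langle n^k,x^k\rangle-d_k,\qquad w_k(a)=\sqrt{a(d_k-a)},$$

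with $n^k=0$ if $d_k=0$.

(a) If $k=0$, put $r_0=d_0$ and $(v^0,\nu_0)=(0,0)$. If $k\ge1$, consider the pairs $(a,r)\in[0,r_{k-1}]\times[0,d_k]$ satisfying

$$r\big(\langle n^k,x^{k-1}-an^{k-1}\rangle-c_k\big)\le w_{k-1}(a)\,w_k(r).\tag{3.3}$$

Let $(a_k,r_k)$ be one with the largest $r$, as given in Lemma 3.2, and put

$$(v^k,\nu_k)=(z^{k-1},\gamma_{k-1})+b_k(a_k-\lambda_{k-1})(n^{k-1},c_{k-1}).$$

(b) Compute

$$G_k=\kappa_k+(1-\kappa_k)\frac{r_k}{d_k},\qquad\lambda_k=\frac{r_k}{2G_k},\qquad\beta_k=\left[1-\frac{\nu_k}{\|v^k\|^2}-\frac{2\mu_k\lambda_k}{\|v^k\|}\right]_+,$$

with $G_k=1$ if $d_k=0$, and $\beta_k=0$ if $v^k=0$.

(c) Update

$$(z^k,\gamma_k)=(1-\beta_k)(v^k,\nu_k)-\mu_k\lambda_k(n^k,c_k),$$

$$x^{k+1}=\frac{b_{k+1}(x^k-\lambda_kn^k)+z^k}{b_{k+1}+1},\qquad u^{k+1}=\frac{\tau_k(x^k-\lambda_kn^k)+z^k}{\tau_k+1}.$$

Report $u^{k+1}$, increase $k$ by one and repeat the **Iterative Step**.

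The algorithm does not stop when $x^k\in\Omega$, because such a point need not have minimum norm.

The idea is as follows. A method that knew $L$ and $\nabla f$ would use the gradient step, whose length is $\|\nabla f(x^k)\|/L$. Step (a) computes an upper bound $r_k$ for this length from the half-spaces alone. The number $\lambda_k$ is then chosen so that a single update is good for every length in $[0,r_k]$.

We begin with the parameters.

**Lemma 3.1.** *For all $k\ge0$,*

$$1<b_{k+1}-b_k\le1+\frac1{4k+5},\qquad\sqrt2\,b_{k+1}<\tau_k\le\mu_k\le\sqrt2\,\tau_k .$$

*For $k\ge1$, we have $\kappa_k=b_k^2/\tau_{k-1}^2\in[\frac13,\frac12)$. Moreover, $\sqrt2N<\tau_{N-1}=\sqrt2N+O(\log N)$.*

*Proof.* Since $\tau_k^2=4(b_k+1)^3/(2b_k+1)$,

$$b_{k+1}(2b_{k+1}+1)-(b_k+1)(2b_k+3)=\frac{b_k+1}{2b_k+1}\in(0,1].$$

Hence $b_{k+1}>b_k+1$, and so $b_k\ge k$. The derivative of $b(2b+1)$ is at least $4k+5$ on $[b_k+1,\infty)$, which gives the upper bound on $b_{k+1}-b_k$. The other claims follow from (3.1), (3.2) and $\sqrt2\,b_{k+1}<\tau_k<\sqrt2\,(b_{k+1}+\frac14)$. □

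Next we show that step (a) has a closed form.

**Lemma 3.2.** *For $k\ge1$, put $\ell:=\langle n^k,x^{k-1}\rangle-c_k$, $\chi:=\langle n^k,n^{k-1}\rangle$ and $d:=d_{k-1}$. A pair satisfying (3.3) with the largest $r$ is*

(1) *$(0,d_k)$, if $\ell\le0$;*

(2) *$(r_{k-1},d_k)$, if $0<\ell\le\chi r_{k-1}$;*

(3) *in the remaining case,*

$$a_k=\frac{\ell d}{\max\{2\ell-\chi d,\ \ell d/r_{k-1}\}},\qquad r_k=\frac{d_k\,a_k(d-a_k)}{a_k(d-a_k)+(\ell-\chi a_k)^2}.$$

*For every $k\ge0$, we have $r_k>0$ whenever $d_k>0$.*

*Proof.* We use induction, starting from $r_0=d_0$. The left-hand side of (3.3) is $r(\ell-\chi a)$, so (1) and (2) are immediate.

In case (3), $\ell>0$ and Lemma 2.1 show that $x^{k-1}\notin\Omega$. Thus $d>0$ and $r_{k-1}>0$. Also $\ell-\chi a>0$ on $[0,r_{k-1}]$, so (3.3) is equivalent to

$$r\le\frac{d_kK(a)}{1+K(a)},\qquad K(a):=\frac{a(d-a)}{(\ell-\chi a)^2}.$$

We have $K'(a)=\big(\ell d-a(2\ell-\chi d)\big)/(\ell-\chi a)^3$. Therefore $K$ attains its maximum over $[0,r_{k-1}]$ at the stated $a_k$, and this maximum is positive. □

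The next inequality explains the choice of $\lambda_k$. Put

$$\varepsilon_k:=\tfrac12\kappa_k\mu_k^2\lambda_kd_k(2G_k-1)^2\ge0,\qquad S_k:=\sum_{j<k}\varepsilon_j .$$

**Lemma 3.3.** *Let $d_k>0$, $t\in[0,\tau_k]$, $a\in[0,r_k]$ and $m:=\mu_k\lambda_k-t(a-\lambda_k)$. Then*

$$\frac{d_k}{2\lambda_k}\,m\,(2\mu_k\lambda_k-m)\ge\tau_k^2w_k(a)^2+\varepsilon_k .$$

*In particular, $0\le m\le2\mu_k\lambda_k$.*

*Proof.* We omit the index $k$. By step (b),

$$\frac d{2\lambda}=1+\kappa\frac{d-r}r,\qquad(1-\kappa)\,r(d-r)=2\lambda d\,G(1-G).\tag{3.4}$$

Using $t\le\tau$, $\tau^2=(1-\kappa)\mu^2$ and $a\le r$, we obtain

$$\begin{aligned}
\frac d{2\lambda}m(2\mu\lambda-m)&\ge\frac d{2\lambda}\big(\mu^2\lambda^2-\tau^2(a-\lambda)^2\big)\\
&=\tau^2a(d-a)+\tfrac12\kappa\mu^2\lambda d-\kappa\tau^2a^2\,\frac{d-r}r\\
&\ge\tau^2a(d-a)+\tfrac12\kappa\mu^2\lambda d\,\big(1-4G(1-G)\big).
\end{aligned}$$

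The last term equals $\varepsilon$. □

For $t\in[0,\tau_k]$ and $a\in[0,r_k]$, define

$$(z^k_{t,a},\gamma^k_{t,a}):=(z^k,\gamma_k)+t(a-\lambda_k)(n^k,c_k).$$

Then

$$t(x^k-\lambda_kn^k)+z^k=t(x^k-an^k)+z^k_{t,a}.\tag{3.5}$$

Thus $x^{k+1}$ and $u^{k+1}$ may be analyzed as if the step length had been any $a\in[0,r_k]$. The following lemma is the core of the analysis.

**Lemma 3.4.** *For all $k\ge0$, $t\in[0,\tau_k]$ and $a\in[0,r_k]$, the pair $(z^k_{t,a},\gamma^k_{t,a})$ is valid and*

$$D(z^k_{t,a},\gamma^k_{t,a})\ge\tau_k^2w_k(a)^2+S_{k+1}.$$

*Consequently,*

$$\|z^k_{t,a}-x^\dagger\|^2+\tau_k^2w_k(a)^2+S_{k+1}\le R^2.\tag{3.6}$$

*Proof.* We use induction on $k$. For $k\ge1$, the pair $(v^k,\nu_k)$ is the pair of index $k-1$ with parameters $b_k\le\tau_{k-1}$ and $a_k\le r_{k-1}$. Hence it is valid and

$$D(v^k,\nu_k)\ge\tau_{k-1}^2W^2+S_k,\qquad W:=w_{k-1}(a_k).\tag{3.7}$$

For $k=0$, the pair $(0,0)$ is valid and $D(0,0)=S_0=0$. In both cases $\nu_k\ge0$, so $\beta_k\in[0,1]$.

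Fix $t$ and $a$, and put $m:=\mu_k\lambda_k-t(a-\lambda_k)$. Then $0\le m\le2\mu_k\lambda_k$. This is Lemma 3.3 if $d_k>0$, while $m=\lambda_k=0$ if $d_k=0$. By Lemma 2.1, $-(n^k,c_k)$ is valid, and therefore so is

$$(z^k_{t,a},\gamma^k_{t,a})=(1-\beta_k)(v^k,\nu_k)-m(n^k,c_k).$$

The shrinkage does not decrease $D$. Indeed, with $\Delta:=D(v^k-mn^k,\nu_k-mc_k)$,

$$\begin{aligned}
D(z^k_{t,a},\gamma^k_{t,a})-\Delta&=2\beta_k\big(\|v^k\|^2-\nu_k-m\langle v^k,n^k\rangle\big)-\beta_k^2\|v^k\|^2\\
&\ge2\beta_k\big(\|v^k\|^2-\nu_k-2\mu_k\lambda_k\|v^k\|\big)-\beta_k^2\|v^k\|^2=\beta_k^2\|v^k\|^2 .
\end{aligned}$$

It remains to show that $\Delta\ge\tau_k^2w_k(a)^2+S_{k+1}$. If $d_k=0$, this holds because $\Delta=D(v^k,\nu_k)\ge S_k$ and $w_k(a)=\varepsilon_k=0$.

Let $d_k>0$. By Lemma 3.3, it suffices to prove

$$\Delta\ge S_k+\mu_kd_km-\frac{d_k}{2\lambda_k}m^2.\tag{3.8}$$

Expanding the square gives

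$$\Delta=D(v^k,\nu_k)+2m\big(\langle n^k,v^k\rangle-c_k\big)-m^2 .$$

For $k=0$, this equals $2d_0m-m^2$, which is the right-hand side of (3.8). For $k\ge1$, (3.5) gives

$$(b_k+1)x^k=b_k(x^{k-1}-a_kn^{k-1})+v^k .$$

Take the inner product with $n^k$, subtract $(b_k+1)c_k$, and apply (3.3) to $(a_k,r_k)$. Since $r_k>0$, we get

$$\langle n^k,v^k\rangle-c_k\ge(b_k+1)d_k-b_kW\,\frac{w_k(r_k)}{r_k}.$$

Together with (3.7), this implies

$$\begin{aligned}
\Delta&\ge S_k+\mu_kd_km-m^2+\tau_{k-1}^2W^2-2mb_kW\,\frac{w_k(r_k)}{r_k}\\
&\ge S_k+\mu_kd_km-m^2\left(1+\frac{b_k^2}{\tau_{k-1}^2}\cdot\frac{d_k-r_k}{r_k}\right),
\end{aligned}$$

where we minimized over $W$. By Lemma 3.1 and (3.4), this is (3.8). Finally, (3.6) follows from (2.3). □

**Lemma 3.5.** *The points $x^k$, $u^{k+1}$ and $z^k_{t,0}$, $0\le t\le\tau_k$, lie in the ball $B:=\{x\mid\|x-x^\dagger\|\le R\}$. Moreover, $\|u^{k+1}-x^k\|\le2R/(\tau_k+1)$.*

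*Proof.* We have $x^0\in B$, and $z^k_{t,0}\in B$ by (3.6). By (3.5) with $a=0$, the points $x^{k+1}$ and $u^{k+1}$ equal $(tx^k+z^k_{t,0})/(t+1)$ for $t=b_{k+1}$ and $t=\tau_k$, respectively. Both claims follow by induction. □

We can now prove the two main theorems. The first needs no smoothness.

**Theorem 3.1.** *Assume that Condition 3.1 holds. Then the sequences $\{x^k\}$ and $\{u^k\}$ generated by Algorithm 3.1 converge strongly to $x^\dagger$. If $M>0$ bounds the norms of the subgradients of $h$ on $B$, then*

$$h(u^N)\le\frac{2MR}{\sqrt N}\qquad\text{for all }N\ge1.\tag{3.9}$$

*Proof.* Dividing $h$ by $M$, we may assume that $M=1$.

*The rate.* Let $\xi^k$ be the subgradient used in $p(x^k)$, with $\xi^k:=0$ if $x^k\in\Omega$. Then $\xi^k=\|\xi^k\|n^k$ and $h(x^k)=\|\xi^k\|d_k$. The numbers $\phi_k:=\sqrt{5k+4}$ satisfy $\phi_{k-1}+2/\phi_{k-1}\le\phi_k$ for $k\ge1$. Put

$$\alpha_k:=\frac{d_k\|\xi^k\|^2}{\|\xi^k\|^2+\phi_k^2},\qquad W_k:=w_k(\alpha_k).$$

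Direct substitution gives

$$\alpha_k=\frac{\|\xi^k\|W_k}{\phi_k}\le\frac{W_k}{\phi_k},\qquad h(x^k)=\Big(\phi_k+\frac{\|\xi^k\|^2}{\phi_k}\Big)W_k\le\Big(\phi_k+\frac1{\phi_k}\Big)W_k .$$

For $k\ge1$, the subgradient inequality now yields

$$\begin{aligned}
\alpha_k\big(\langle n^k,x^{k-1}-\alpha_{k-1}n^{k-1}\rangle-c_k\big)&=\frac{W_k}{\phi_k}\big(h(x^k)+\langle\xi^k,x^{k-1}-x^k\rangle-\alpha_{k-1}\langle\xi^k,n^{k-1}\rangle\big)\\
&\le\frac{W_k}{\phi_k}\big(h(x^{k-1})+\alpha_{k-1}\big)\le W_{k-1}W_k .
\end{aligned}$$

Thus $(\alpha_{k-1},\alpha_k)$ satisfies (3.3). Since $\alpha_0\le d_0=r_0$, the maximality of $r_k$ gives $\alpha_k\le r_k$ by induction. Hence $\tau_kW_k\le R$ by (3.6).

Let $N=k+1$. Since $(\phi_k+1/\phi_k)^2\le5k+\frac{25}4\le\frac{25}4N$,

$$\tau_kh(x^k)\le\tfrac52\sqrt N\,R.\tag{3.10}$$

The subgradient inequality also gives $h\le R$ on $B$. By (3.5) with $a=0$, convexity, and Lemmas 3.1 and 3.5,

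$$h(u^N)\le\frac{\tau_kh(x^k)+h(z^k_{\tau_k,0})}{\tau_k+1}\le\frac{\frac52\sqrt N+1}{\sqrt2N+1}\,R\le\frac{2R}{\sqrt N}.$$

The last step uses $\sqrt N\le N/4+1$. This proves (3.9).

*The steps vanish.* We claim that $\mu_k\lambda_k\to0$. Put $E_k:=\mu_k^2r_kd_k$. Since $w_k(r_k/2)^2\ge r_kd_k/4$, (3.6) and Lemma 3.1 give $E_k\le8R^2$. For $k\ge1$, we have $\frac13\le G_k\le1$, so

$$\tfrac12r_k\le\lambda_k\le\tfrac32r_k,\qquad E_k(2G_k-1)^2\le12\,\varepsilon_k .$$

By (3.6), $\sum_k\varepsilon_k\le R^2$. As $\{E_k\}$ is bounded, it follows that $E_k|2G_k-1|\to0$. If $d_k>0$, then

$$\frac{r_k}{d_k}\le2(1-\kappa_k)\frac{r_k}{d_k}=(2G_k-1)+\frac1{2b_k+1}.$$

Therefore, whether or not $d_k>0$,

$$\mu_k^2r_k^2\le E_k|2G_k-1|+\frac{8R^2}{2b_k+1}\to0,$$

which proves the claim.

*Strong convergence.* Validity gives $\nu_k\le R\|v^k\|$. By the definition of $\beta_k$, we have $(1-\beta_k)\|v^k\|\le R+2\mu_k\lambda_k$, and hence $\|z^k\|\le R+3\mu_k\lambda_k$. Put $\theta_k:=1/(b_{k+1}+1)$. Since $b_{k+1}\le\mu_k$,

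$$\|x^{k+1}\|\le(1-\theta_k)\|x^k\|+\theta_k(R+4\mu_k\lambda_k).$$

By Lemma 3.1, $\sum_k\theta_k=\infty$. Lemma 2.3, applied to $e_k=[\|x^k\|-R]_+$, shows that $\limsup_k\|x^k\|\le R$.

By (3.10), $h(x^k)\to0$. Both $h$ and the norm are weakly lower semicontinuous, so every weak cluster point of the bounded sequence $\{x^k\}$ lies in $\Omega$ and has norm at most $R$. Thus $x^k$ converges weakly to $x^\dagger$. Together with $\limsup_k\|x^k\|\le\|x^\dagger\|$, this gives strong convergence. Lemma 3.5 then gives $u^k\to x^\dagger$. □

For the proximity function, the same algorithm is faster.

**Theorem 3.2.** *Assume that $\Omega\ne\emptyset$, and run Algorithm 3.1 with $h=\sqrt{2f}$, that is, with the vector $p$ of (1.3). Then $u^N\to x^\dagger$ strongly, and for every Lipschitz constant $L>0$ of $\nabla f$ and every $N\ge1$,*

$$f(u^N)\le\frac{LR^2}{2(1+\tau_{N-1})^2}\le\frac{LR^2}{4N^2}.\tag{3.11}$$

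*Proof.* Convergence follows from Theorem 3.1. Replacing $h$ by $\sqrt{2f/L}$ leaves the iterates unchanged and makes Lemma 2.2 applicable with $F=f/L$.

This time put $\alpha_k:=\|\nabla F(x^k)\|$. Then $\nabla F(x^k)=\alpha_kn^k$ and $h(x^k)^2=\alpha_kd_k$. Hence $\alpha_k\le d_k$ and $\omega(x^k)=w_k(\alpha_k)$. Inequality (2.2), with $x=x^{k-1}$ and $x'=x^k$, says precisely that $(\alpha_{k-1},\alpha_k)$ satisfies (3.3). As before, induction gives $\alpha_k\le r_k$.

Let $k=N-1$, $\tau:=\tau_k$, $y:=x^k-\alpha_kn^k$ and $\zeta:=z^k_{\tau,\alpha_k}$. By (3.5),

$$(\tau+1)u^N=\tau y+\zeta=\tau\eta+x^\dagger,\qquad\eta:=y+\frac{\zeta-x^\dagger}\tau .$$

Convexity of $h$, (2.1) and (3.6) yield

$$(\tau+1)^2h(u^N)^2\le\tau^2h(\eta)^2\le\tau^2w_k(\alpha_k)^2+\|\zeta-x^\dagger\|^2\le R^2 .$$

This is the first inequality in (3.11). The second follows from Lemma 3.1. □

**Remark 3.1.** (1) Algorithm 3.1 uses the same information per iteration as (1.3), together with a fixed number of vector operations. No rate is given in [9]. The bound (3.11) is smaller than the bound $2LR^2/N^2$ of [5, Theorem 2.1] by a factor of at least $8$.

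(2) The proof of Theorem 3.2 uses only that $\sqrt{2f}$ is a residual and that $\nabla f$ is Lipschitz. It therefore covers consistent multiple-sets problems with $f(x)=\frac12\sum_{i=1}^m\operatorname{dist}(A_ix,Q_i)^2$.

(3) Several ingredients have precedents. Momentum is combined with Polyak's half-spaces in [5, 13], and an aggregated half-space selects the minimum-norm solution in Beck and Sabach [2]. The inductive estimate and the separate output formula follow the pattern of [7, 12]. A two-point inequality is used to estimate curvature in [15], a step of harmonic-mean type appears in Orvieto and Xiao [17], and a recursion like the one for $\phi_k$ appears in Zamani and Glineur [23]. The new point is that Lemma 3.4 holds for a whole interval of unknown step lengths with no loss in $\tau_k$.

## 4. SHARPNESS OF THE BOUND

We compare Algorithm 3.1 with methods that receive more information. An *$N$-step first-order method* chooses points $x^0,\dots,x^{N-1}$ in turn, receives $f(x^i)$ and $\nabla f(x^i)$ after each choice, and returns a point $x^N$. Each choice may be any deterministic function of $L$, $R$, $N$ and the previous answers. The proof below uses the resisting oracle technique of Nemirovsky and Yudin [16]; see also [6].

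**Theorem 4.1.** *Let $L,R>0$ and $N\ge1$. For every $N$-step first-order method on $\mathbb R^{N+1}$, there is a consistent problem (1.1), with $C=H_1=\mathbb R^{N+1}$, a polyhedron $Q\subset\mathbb R^{N+2}$ and $\|A\|^2=L$, such that $\nabla f$ is $L$-Lipschitz, $\|x^\dagger\|=R$ and*

$$f(x^N)\ge\frac{LR^2}{2(1+\tau_{N-1})^2}.$$

*Proof.* Multiplying $A$ and $Q$ by $\sqrt L$ multiplies $f$ by $L$, so we may take $L=1$. Put $\tau:=\tau_{N-1}$ and, for a number $t_0>0$ chosen below,

$$s_j:=\sqrt{2b_j+1}\quad(0\le j<N),\qquad s_N:=\sqrt\tau,\qquad t_{j+1}:=\frac{s_j^2}{1+s_j^2}\,t_j .$$

Given an orthonormal basis $e_0,\dots,e_N$ of $H_1$, define

$$Ax:=(x,0),\qquad Q:=\{(y,t)\in H_1\times\mathbb R\mid\langle y,e_j\rangle\ge s_j(t_j-t),\ 0\le j\le N\}.$$

Then $\nabla f=A^*(I-P_Q)A$ is $1$-Lipschitz and $x^\dagger=\sum_js_jt_je_j$.

For $0\le k\le N$, we have $\sum_{j<k}s_j^2t_j^2=b_k(2b_k+1)t_k^2$. This holds for $k=0$. For $k<N$, adding $s_k^2t_k^2$ to the right-hand side gives $(b_k+1)(2b_k+1)t_k^2=\tau_k^2t_{k+1}^2$, and (3.2) completes the induction. Thus $\|x^\dagger\|^2=\tau(\tau+1)t_N^2$, and we choose $t_0$ so that this equals $R^2$.

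Minimizing first over $y$ shows that $2f(x)=\min_t\Phi_N(t)$, where

$$\Phi_i(t):=t^2+\sum_{j\le i}\big[s_j(t_j-t)-\langle x,e_j\rangle\big]_+^2 .$$

If $\bar t$ minimizes $\Phi_N$, then $\nabla f(x)=-\sum_j[s_j(t_j-\bar t)-\langle x,e_j\rangle]_+\,e_j$.

Suppose that $i<N$ and

$$x\in\operatorname{span}\{e_0,\dots,e_i\},\qquad\langle x,e_i\rangle\le0.\tag{4.1}$$

Then $\Phi_i'(t_{i+1})\le2t_{i+1}-2s_i^2(t_i-t_{i+1})=0$, so the minimizer of the strictly convex function $\Phi_i$ is at least $t_{i+1}$. At this minimizer, the nonnegative terms of $\Phi_N$ with $j>i$ vanish, and hence it also minimizes $\Phi_N$. Consequently, $f(x)$ and $\nabla f(x)$ do not depend on $e_{i+1},\dots,e_N$.

We now build the basis while the method runs. When it produces $x^i$, $0\le i\le N$, we choose a unit vector $e_i$ orthogonal to its predecessors so that $x^i$ satisfies (4.1). By the previous paragraph, the answers for $i<N$ are then determined and agree with the final problem. Since $\langle x^N,e_N\rangle\le0$,

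$$2f(x^N)\ge\min_t\big\{t^2+\tau[t_N-t]_+^2\big\}=\frac\tau{\tau+1}\,t_N^2=\frac{R^2}{(\tau+1)^2}.\qquad\square$$

**Remark 4.1.** (1) Theorems 3.2 and 4.1 answer the question of Section 1. One algorithm, using only Polyak vectors, attains the minimax value for all $L$, $R$ and $N$ simultaneously and converges strongly to $x^\dagger$.

(2) If (3.11) is written with $L=1+\|A\|^2$, its constant is still the best one that holds for all $A$, as one sees by letting $L\to\infty$ in Theorem 4.1. We do not claim that this form is sharp for each fixed $\|A\|$. Theorem 4.1 also does not cover randomized methods, or methods that apply $P_Q$ outside the range of $A$.

(3) The order in (3.9) is optimal in unrestricted dimension. The same choice of basis, applied to the classical function $h(x)=M\max_{0\le j\le N}[R/\sqrt{N+1}-\langle x,e_j\rangle]_+$ with the subgradient of smallest active index, forces $h(x^N)\ge MR/\sqrt{N+1}$; compare [8].

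## 5. NUMERICAL ILLUSTRATION

Table 1 lists the denominators $\Theta_N$ in guarantees of the form $\sqrt{2f}\le\sqrt L\,R/\Theta_N$ after $N$ iterations. The entries are values of the respective formulas, not results of experiments. The first two rows hold for all smooth convex functions with minimum value $0$, whereas the last uses the convexity of $\sqrt f$.

| Method | Information used | $N=1$ | $N=2$ | $N=3$ | $N=4$ | $N=5$ | Large $N$ |
|---|---|---|---|---|---|---|---|
| Deng, Lan and Lin [5] | $f,\nabla f$ | 0.500 | 1.000 | 1.500 | 2.000 | 2.500 | $N/2$ |
| Kim and Fessler [12] | $\nabla f,\ L$ | 2.000 | 2.842 | 3.642 | 4.421 | 5.186 | $\sim N/\sqrt2$ |
| Algorithm 3.1 | $p$ | 3.000 | 4.520 | 5.999 | 7.460 | 8.911 | $\sim\sqrt2N$ |

TABLE 1. Guaranteed denominators $\Theta_N$ (larger is better)

As an example of equality, take the problem of Theorem 4.1 with $N=2$, $L=1$, $t_0=2$ and the standard basis of $\mathbb R^3$, so that $R\approx3.077$. The first iteration gives $d_0=2$, $\lambda_0=1$ and $x^1\approx(1.457,0,0)$. The second gives $d_1\approx1.836$, $r_1=\lambda_1\approx0.420$ and $u^2\approx(1.577,0.733,0)$. Here $r_1$ equals $\|\nabla f(x^1)\|$, although the algorithm never receives that number, and

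$$\sqrt{2f(u^2)}=\frac R{1+\tau_1}\approx0.681 .$$
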